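\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\SubBar}{\mathfrak b}

\title{Sharp Rates of Loss-Landscape Barrier Decay\\ in Shallow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case decay of loss barriers in one-hidden-layer ReLU networks of width $m$ and input dimension $n\ge2$, with first-layer rows in the unit ball, an $\ell_1$ output penalty, and a convex Lipschitz loss. Baturin proved that the barrier is $O(m^{-1/(n-1)})$ at a fixed level above the limiting optimum and $O(m^{-1/(n+1)})$ at near-optimal levels. Under the same hypotheses we obtain $O(m^{-(n+1)/(n-1)})$ and $O(m^{-(n+2)/(2n-2)})$. Both follow from one finite-width estimate, proved by moment-preserving pruning inside nested simplicial partitions. We then show that both rates are optimal up to constants in the worst case over data distributions, already for the absolute loss and bounded data. The second rate is attained between two global minimizers.
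\end{abstract}

\section{Introduction}

Two networks of width $m$ have regularized risk at most $\lambda$. How far above $\lambda$ can a continuous path between them be forced to climb? This paper finds the order in $m$ of the worst case for constrained shallow ReLU networks.

Freeman and Bruna \cite{FB} showed that the excess tends to zero for quadratic loss. Their path frees some neurons by merging nearby directions and then builds a good narrow network on the freed coordinates. Baturin \cite{Bat} carried this scheme over to convex Lipschitz losses and proved the rates in the middle column below. They are the best we know of for this model. Here $e_\infty$ is the limit of the optimal values $e(l)$ at width $l$.

\begin{center}
\begin{tabular}{lcc}
\toprule
Level & Upper bound in \cite{Bat} & Worst-case order (this paper)\\
\midrule
a fixed distance above $e_\infty$ & $m^{-1/(n-1)}$ & $m^{-(n+1)/(n-1)}$\\
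arbitrary, including $e(m)$ & $m^{-1/(n+1)}$ & $m^{-(n+2)/(2n-2)}$\\
\bottomrule
\end{tabular}
\end{center}

The earlier exponents tend to zero as $n$ grows, whereas the sharp ones always exceed $1$ and $1/2$. Our contributions are as follows.
\begin{enumerate}
\item For $1\le l\le m$ and every level $\lambda\ge e(l)$, the barrier is at most a constant times
\[
l^{\,n/(2n-2)}\,m^{-(n+1)/(n-1)}
\]
(Theorem~\ref{thm:upper}). No assumption is added to those of \cite{Bat}. Both upper bounds in the table follow (Corollary~\ref{cor:rates}).
\item We prove a matching lower bound (Theorem~\ref{thm:lower}). For $n=2$ it matches up to constants for all $l$ above a fixed threshold. For $n\ge3$ it matches up to a power of $\log(3m/l)$, and up to constants when $l$ is a large constant or is proportional to $m$. These two cases give the two rows of the table.
\item We give a dimension-free form of the upper bound, and a faster one for smooth losses such as the Huber loss and binary cross-entropy (Proposition~\ref{prop:variants}).
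\end{enumerate}

Optimality is meant in the worst-case sense: the hard distribution may depend on $m$, while the loss, the penalty and the bounds on the data do not. Proposition~\ref{prop:single} gives a version of the first lower bound for a single distribution. The case $n=1$ was settled in \cite{Bat}.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets notation. Section~\ref{sec:finite} constructs the paths, Section~\ref{sec:rates} converts the construction into rates, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:discussion} lists what remains open.

\section{Related Work}\label{sec:related}

\subsection{Sublevel-set topology}
We take the model, the barrier functional and the normalization of rows from Baturin \cite{Bat}, and the plan of compressing and then inserting a reference network from Freeman and Bruna \cite{FB}. The compression step differs. In \cite{Bat} a whole cluster of rows is merged into one. We instead remove one neuron from each of many small groups with small coefficients, in such a way that the errors are localized and cancel.

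Venturi, Bandeira and Bruna \cite{VBB} relate spurious valleys to intrinsic dimension. Nguyen \cite{Ng} and Kim, Mishkin and Pilanci \cite{KMP} prove exact connectivity of sublevel sets and of optimal sets, respectively, once the width passes a threshold set by the sample size. Our bounds do not involve a sample size.

\subsection{Approximate connectivity and obstructions}
Kuditipudi et al.\ \cite{Kud} connect networks that tolerate the removal of half of their neurons, and Shevchenko and Mondelli \cite{SM} establish this property for wide networks trained by SGD. Lemma~\ref{lem:half} is their connecting argument, written for the penalized objective. Disconnected global minima on specially built data sets also appear in \cite{Kud}. For squared loss, Zimmermann et al.\ \cite{Zim} and Huang et al.\ \cite{Hua} construct spurious local minima that persist at every large width. These constructions do not determine the order of the barrier in a fixed input dimension.

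\subsection{Approximation theory and discrepancy}
The exponent $(n+2)/(2n-2)$ is known from the approximation of zonoids by zonotopes and of ReLU variation spaces by finite networks, through the work of Bourgain, Lindenstrauss and Milman \cite{BLM}, Matou\v sek \cite{Mat96} and Siegel \cite{Sie}. Inserting it into the transfer theorem of \cite{Bat} gives only the barrier exponent $(n+2)/((n-1)(n+4))$.

The idea of cancelling linear parts within groups of low crossing number comes from this literature. When half of the neurons are removed, our compression lemma is an $L^1$ form of the reduction step used there. The additional ingredient is a localization, which gives the right cost for removing any smaller number.

An approximation lower bound does not give a barrier lower bound, because it does not separate two points of one sublevel set. Our separation argument borrows three ideas. The first is the Radon-transform description of ReLU networks, as in Ongie et al.\ \cite{Ong}. The second is the counting of shattered sets due to Alon et al.\ \cite{ABCH} and Mendelson and Vershynin \cite{MV}. The third is the link between half-space discrepancy and shattering with a margin, as in Alon, Gonen, Hazan and Moran \cite{AGHM}.

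\section{Model and Quantities}\label{sec:model}

Fix $n\ge2$ and put
\[
d=n-1,\qquad a=1+\frac2d,\qquad b=\frac12+\frac1{2d},\qquad s=a-b=\frac12+\frac3{2d}.
\]
The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line. We write $\norm{\cdot}$ for the Euclidean norm of a vector and for the total variation of a signed measure. The uniform probability measure on $S^{n-1}$ is $\sigma$. For a function $r$ on the sphere, $\norm r_\sigma=\int|r|\,d\sigma$ and $\norm r_\infty=\sup|r|$.

A parameter $\vartheta=(W,\theta)\in\mathcal W_m$ consists of rows $w_1,\dots,w_m$ in the closed unit ball of $\R^n$ and a vector $\theta\in\R^m$. Row $i$ is \emph{active} if $\theta_i\ne0$. Given a random pair $(X,Y)$ and $\kappa>0$, set
\[
f_\vartheta(x)=\sum_{i=1}^m\theta_i\relu(w_i^\top x),\qquad
F_m(\vartheta)=\E\,\mathcal L(Y,f_\vartheta(X))+\kappa\norm\theta_1 .
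\]
We call the law of $(X,Y)$, together with $\mathcal L$ and $\kappa$, a \emph{problem}. Every problem is assumed to satisfy the hypotheses of \cite{Bat}.

\begin{assumption}[Standing hypotheses]
The quantities $\E\norm X^2$ and $\E|\mathcal L(Y,0)|$ are finite. Almost surely, $\mathcal L(Y,\cdot)$ is convex and $L$-Lipschitz. The risks $\E\,\mathcal L(Y,f_\vartheta(X))$ of all networks have a common finite lower bound $\underline R$.
\end{assumption}

Put
\[
F_0=\E\,\mathcal L(Y,0),\qquad T=(F_0-\underline R)/\kappa,\qquad \Gamma=LT\,\E\norm X .
\]
Then $F_m(\vartheta)\le F_0$ implies $\norm\theta_1\le T$. The function $F_m$ is continuous, is convex in $\theta$, and has compact sublevel sets $\Omega_m(\lambda)=\{F_m\le\lambda\}$. Hence $e(l)=\min F_l$ is attained, and it decreases to a limit $e_\infty$.

\begin{definition}[Sublevel thickening \cite{Bat}]
The barrier at level $\lambda$ is
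\[
\SubBar_m(\lambda)=\sup_{\vartheta^A,\vartheta^B\in\Omega_m(\lambda)}\ \inf_\gamma\Bigl(\max_tF_m(\gamma(t))-\lambda\Bigr)_+ ,
\]
where $\gamma$ ranges over continuous paths in $\mathcal W_m$ from $\vartheta^A$ to $\vartheta^B$. It is zero if $\Omega_m(\lambda)$ is empty.
\end{definition}

Call a parameter \emph{reduced} if its active rows are distinct unit vectors.

\begin{lemma}[Normalization, after \cite{Bat}]\label{lem:reduce}
Every $\vartheta$ is joined to a reduced parameter by a path on which $F_m\le F_m(\vartheta)$.
\end{lemma}

\begin{proof}
Shrink the coefficient of each zero row to zero. For any other active row follow $(tw_i,\theta_i/t)$, $1\le t\le1/\norm{w_i}$. While two active rows coincide, transfer the coefficient of one linearly onto the other. These moves preserve the predictor and never raise the penalty.
\end{proof}

\section{A Finite-Width Path Bound}\label{sec:finite}

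A vector $x$ \emph{cuts} a set $Q$ of unit vectors if $w^\top x>0>\tilde w^\top x$ for some $w,\tilde w\in Q$. Let $\cut(Q)$ be the set of such $x$. We use the partition theorem in the following form.

\begin{lemma}[Simplicial partitions \cite{Mat92}]\label{lem:partition}
Let $U$ be a finite set of unit vectors in an open hemisphere, and let $2\le t\le|U|$ be an integer. Then $U$ has a partition into classes of size in $[t,2t)$ such that every $x\in\R^n$ cuts at most $C(|U|/t)^{1-1/d}$ classes.
\end{lemma}

Matou\v sek's theorem gives such classes for a point set in $\R^d$, with enclosing simplices of which any hyperplane crosses at most $C(|U|/t)^{1-1/d}$. Central projection of the hemisphere yields the form above. For $d=1$ one takes consecutive blocks.

\begin{lemma}[Localized random pruning]\label{lem:round}
Let $K_n=16(n+2)$ and $p\in\{1,2\}$. Let $(W,\theta)$ be reduced, with $N$ active rows and $\norm\theta_1\le T$, and let $1\le k\le N/K_n$ be an integer. There is a finitely valued random vector $\tilde\theta$, independent of $(X,Y)$, with the following properties. Its mean is $\theta$. Each $\tilde\theta_i$ is zero or has the sign of $\theta_i$. Moreover $\norm{\tilde\theta}_1=\norm\theta_1$, $\norm{\tilde\theta}_0\le N-k$, and
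\[
\E\bigl|f_{W,\tilde\theta}(X)-f_{W,\theta}(X)\bigr|^p\le
\begin{cases}
CT\,\E\norm X\;k^bN^{-a},&p=1,\\
CT^2\,\E\norm X^2\;kN^{-2-3/d},&p=2.
\end{cases}
\]
\end{lemma}

\begin{proof}
At least $N/2$ active rows have $|\theta_i|\le2T/N$. At least half of these lie in one open hemisphere. Call this set $U$, so that $|U|\ge N/4$. Let $\nu=\sigma+\nu_X$, where $\nu_X$ is the law of $X$ reweighted by $\norm x^p/\E\norm X^p$. If $X=0$ almost surely, take $\nu_X=0$.

Apply Lemma~\ref{lem:partition} to $U$ with $t=4(n+2)k\le|U|$. There are at least $|U|/(2t)$ classes, and their cut sets have total $\nu$-measure at most $C(|U|/t)^{1-1/d}$. Some class $Q$ therefore satisfies
\begin{equation}\label{eq:local}
\nu(\cut Q)\le C(k/N)^{1/d}.
\end{equation}
Apply the lemma again, to $Q$ with $t=n+2$. This gives at least $2k$ groups $Q_j$, and
\begin{equation}\label{eq:cross}
\sum_j\mathbf 1_{\cut Q_j}\le Ck^{1-1/d}\,\mathbf 1_{\cut Q}.
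\end{equation}
Two unit vectors at angle $\alpha$ are cut with $\sigma$-probability $\alpha/\pi$, so $\operatorname{diam}Q_j\le\pi\sigma(\cut Q_j)$. By \eqref{eq:local} and \eqref{eq:cross}, the diameters sum to at most $CkN^{-1/d}$. Keep the $k$ groups of smallest diameter. Each has diameter at most $CN^{-1/d}$.

A kept group has at least $n+2$ rows, so it supports a vector $\zeta\ne0$ with
\begin{equation}\label{eq:moments}
\sum_i\zeta_iw_i=0,\qquad\sum_i\zeta_i\sgn\theta_i=0 .
\end{equation}
The numbers $\zeta_i\sgn\theta_i$ take both signs. Thus the set of $t$ for which no coordinate of $\theta+t\zeta$ has crossed zero is a bounded interval $[t_-,t_+]$ with $t_-<0<t_+$. On this interval the $\ell_1$ norm is constant, and at each endpoint an active coefficient vanishes. Choose $t\in\{t_-,t_+\}$ at random with mean zero. Doing this independently in the $k$ groups defines $\tilde\theta$.

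Let $\psi_j(x)=t\sum_i\zeta_i\relu(w_i^\top x)$ be the change made by group $Q_j$. If $x$ does not cut $Q_j$, then $\psi_j(x)=0$ by \eqref{eq:moments}. If it does, then $|w_i^\top x|\le\norm x\operatorname{diam}Q_j$ for all rows of $Q_j$. Also $\norm{t\zeta}_1\le2\sum_{w_i\in Q_j}|\theta_i|\le CT/N$. Hence
\[
|\psi_j(x)|\le CTN^{-1-1/d}\norm x\,\mathbf 1_{\cut Q_j}(x).
\]
The $\psi_j(x)$ are independent and centered, so \eqref{eq:cross} gives, for every $x$,
\[
\Bigl(\E\Bigl|\sum_j\psi_j(x)\Bigr|^2\Bigr)^{1/2}\le CTN^{-1-1/d}k^{1/2-1/(2d)}\norm x\,\mathbf 1_{\cut Q}(x).
\]
Raise this to the power $p$, use Jensen's inequality if $p=1$, integrate over the law of $X$, and apply \eqref{eq:local}.
\end{proof}

\begin{lemma}[Compression]\label{lem:compress}
Let $(W,\theta)\in\mathcal W_m$ be reduced with $\norm\theta_1\le T$, and let $1\le k\le\lceil m/2\rceil$. There is $\theta'$, with each $\theta_i'$ zero or of the sign of $\theta_i$, such that $\norm{\theta'}_1\le\norm\theta_1$, $\norm{\theta'}_0\le m-k$ and
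\[
\E|f_{W,\theta'}(X)-f_{W,\theta}(X)|\le CT\,\E\norm X\;k^bm^{-a}.
\]
In particular, $F_m(W,\theta')\le F_m(W,\theta)+C\Gamma k^bm^{-a}$.
\end{lemma}

\begin{proof}
If $m<2K_n$, take $\theta'=0$. Otherwise let $k'=\min\{k,\lfloor m/(2K_n)\rfloor\}$. While more than $m-k$ rows are active, their number exceeds $m/2$, so Lemma~\ref{lem:round} applies with $k'$ and $p=1$. Select an outcome whose error is at most the mean. At most $4K_n$ such rounds are needed.
\end{proof}

The predictor estimates in these two lemmas hold with any upper bound on $\norm\theta_1$ in place of $T$.

\begin{lemma}[Half-empty networks]\label{lem:half}
If $\vartheta^A$ and $\vartheta^B$ each have at most $m/2$ active rows, they are joined by a path on which $F_m\le\max\{F_m(\vartheta^A),F_m(\vartheta^B)\}$.
\end{lemma}

\begin{proof}
There are at least as many indices active in neither network as indices active in both. For each index $i$ active in both, take a new index $j$ active in neither. In $\vartheta^B$, move row $j$ onto row $i$ and transfer the coefficient linearly from $i$ to $j$. The objective stays constant, and the active sets become disjoint. Now move inactive rows until the two first layers agree, and interpolate the output vectors. Convexity bounds this last segment.
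\end{proof}

\begin{theorem}[Finite-width barrier bound]\label{thm:upper}
For all $1\le l\le m$ and all $\lambda\ge e(l)$,
\[
\SubBar_m(\lambda)\le C\,\Gamma\,l^{\,b}\,m^{-a}.
\]
Moreover, $\SubBar_m(\lambda)=0$ for $\lambda\ge F_0$.
\end{theorem}

\begin{proof}
If $\lambda\ge F_0$, shrink both output vectors to zero and use convexity and Lemma~\ref{lem:half}.

Let $\lambda<F_0$, and treat each endpoint as follows. Make it reduced by Lemma~\ref{lem:reduce}; then $\norm\theta_1\le T$. Apply Lemma~\ref{lem:compress} with $k=\min\{l,\lceil m/2\rceil\}$ and move linearly from $\theta$ to $\theta'$. By convexity the objective is at most $\lambda+C\Gamma l^bm^{-a}$ on this segment.

If $l>m/2$, at most $m/2$ rows are now active. If $l\le m/2$, at least $l$ rows are inactive. Move $l$ of them to the rows of a minimizer of $F_l$ and interpolate the output vector to that minimizer. Since $e(l)\le\lambda$, the same bound holds on this segment, and again at most $m/2$ rows are active at its end. Lemma~\ref{lem:half} joins the two resulting networks.
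\end{proof}

\section{Barrier Rates and Approximation Transfer}\label{sec:rates}

To express Theorem~\ref{thm:upper} through the gap $\lambda-e_\infty$ we need a rate for $e(l)$. The next lemma is the known approximation rate \cite{Mat96,Sie}, stated for the regularized objective.

\begin{lemma}[Objective-value approximation]\label{lem:approx}
For all $l\ge1$, $e(l)-e_\infty\le C\Gamma l^{-s}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:compress}, applied to a reduced minimizer of $F_{2l}$ with $k=l$, gives $e(l)-e(2l)\le C\Gamma l^{-s}$. Sum over the widths $2^jl$.
\end{proof}

\begin{corollary}[Uniform and fixed-level rates]\label{cor:rates}
For every $m\ge1$,
\begin{equation}\label{eq:all}
\sup_{\lambda\in\R}\SubBar_m(\lambda)\le C\,\Gamma\,m^{-(n+2)/(2n-2)},
\end{equation}
and for every $\Delta>0$,
\begin{equation}\label{eq:fixed}
\SubBar_m(e_\infty+\Delta)\le C\,\Gamma\,(\Gamma/\Delta)^{n/(n+2)}\,m^{-(n+1)/(n-1)}.
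\end{equation}
\end{corollary}

\begin{proof}
A nonempty sublevel set has $\lambda\ge e(m)$, so \eqref{eq:all} is Theorem~\ref{thm:upper} with $l=m$.

The Lipschitz property gives $e_\infty\ge F_0-\Gamma$, so the barrier in \eqref{eq:fixed} vanishes when $\Delta\ge\Gamma$. When $\Delta<\Gamma$, Lemma~\ref{lem:approx} provides $l\le C(\Gamma/\Delta)^{1/s}$ with $e(l)\le e_\infty+\Delta$. The barrier is then at most $C\Gamma l^bm^{-a}$, by Theorem~\ref{thm:upper} if $l\le m$ and by \eqref{eq:all} if $l>m$. Finally, $b/s=n/(n+2)$.
\end{proof}

\begin{proposition}[Two variants]\label{prop:variants}
Let $1\le l\le m$ and $\lambda\ge e(l)$.
\begin{enumerate}
\item[(a)] With $D_X=\norm{\E XX^\top}_{\rm op}^{1/2}$ and an absolute constant $C_0$, we have $\SubBar_m(\lambda)\le C_0LTD_X\sqrt l/m$.
\item[(b)] If $\mathcal L(Y,\cdot)$ almost surely has an $L'$-Lipschitz derivative and $m\ge2K_n$, then
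\[
\SubBar_m(\lambda)\le CL'T^2\,\E\norm X^2\;l\,m^{-2-3/d}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Only the cost of one round in Lemma~\ref{lem:compress} changes. The path of Theorem~\ref{thm:upper} is built as before.

(a) Replace $K_n$ by $4$. For $k\le N/4$, form $k$ disjoint pairs of active coefficients of size at most $2T/N$. Randomize each pair as in Lemma~\ref{lem:round}, imposing only the second equation of \eqref{eq:moments}. Then $\E\psi_j(X)^2\le(8TD_X/N)^2$, so some outcome raises the objective by at most $8LTD_X\sqrt k/N$. For $m<8$, deleting all neurons costs at most $LTD_X$.

(b) Use Lemma~\ref{lem:round} with $p=2$ and the inequality $\mathcal L(y,u+v)\le\mathcal L(y,u)+v\,\partial_u\mathcal L(y,u)+L'v^2/2$. The linear term has mean zero and the penalty is unchanged. Some outcome therefore raises the objective by at most $CL'T^2\E\norm X^2kN^{-2-3/d}$.
\end{proof}

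\section{Matching Lower Bounds}\label{sec:lower}

Let $\varsigma=\int\relu(x_1)\,d\sigma$ and $\kappa_n=\varsigma/(1+\varsigma)$. Call a problem \emph{$K$-bounded} if
\[
\mathcal L(y,u)=|y-u|,\qquad\kappa=\kappa_n,\qquad\norm X\le1,\qquad|Y|\le K .
\]
It satisfies the standing hypotheses with $L=1$ and $\underline R=0$, and it has $\Gamma\le K/\kappa_n$.

\begin{theorem}[Finite-width lower bound]\label{thm:lower}
There are $K$, $l_n$ and $c>0$, depending only on $n$, with the following property. Let $l_n\le l\le m$ and
\[
\beta=\begin{cases}
l\,m^{-3},&n=2,\\
\max\{1,\ l/\log^2(3m/l)\}^{b}\,m^{-a},&n\ge3.
\end{cases}
\]
\begin{enumerate}
\item[(i)] Some $K$-bounded problem has $\SubBar_m(e(l))\ge c\beta$.
\item[(ii)] Some $K$-bounded problem has a level $\lambda\ge e(l)+cl^{-s}$ with $\SubBar_m(\lambda)\ge c\beta$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Sharp rates]\label{cor:sharp}
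Let $\Delta>0$ be fixed and small enough in terms of $n$. For $m\ge l_n$, with suprema over problems with $\Gamma>0$,
\[
\sup_{\rm problems}\frac{\SubBar_m(e(m))}{\Gamma}\asymp m^{-\frac{n+2}{2n-2}},
\qquad
\sup_{\rm problems}\ \sup_{\lambda\ge e_\infty+\Delta\Gamma}\frac{\SubBar_m(\lambda)}{\Gamma}\asymp m^{-\frac{n+1}{n-1}} .
\]
The implied constants depend only on $n$ and $\Delta$.
\end{corollary}

\begin{proof}
Combine Corollary~\ref{cor:rates} with part (i) for $l=m$ and with part (ii) for $l=l_n$.
\end{proof}

In the proof of Theorem~\ref{thm:lower}, a network $\vartheta^A$ occupies randomly chosen directions, each of which is costly to abandon. The loss also rewards a second set of directions, but the reward outweighs its cost only when at least $cl$ of them are used together. Reaching a better network therefore requires abandoning $cl$ directions at once. We first prepare three lemmas.

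\subsection{Prescribing the objective}

Write $f_\vartheta^+=\sum_i(\theta_i)_+\relu(w_i^\top\cdot)$. For a signed measure $\mathcal M$ on the sphere write $\mathcal M(r)=\int r\,d\mathcal M$.

\begin{lemma}[Realization]\label{lem:realize}
Let $f_0$ be continuous on $S^{n-1}$ with $\norm{f_0}_\infty\le K$. Let $\norm{\mathcal M}\le K-1$, and put $J(r)=\norm r_\sigma-\mathcal M(r)$. There are a $K$-bounded problem and a number $\lambda_0$ such that, for all $m$ and $\vartheta$,
\begin{equation}\label{eq:realize}
F_m(\vartheta)\ge\lambda_0+\frac{\kappa_n}{K}J(f^+_\vartheta-f_0).
\end{equation}
Equality holds if $\theta\ge0$, the active rows are unit vectors, and $\norm{f_\vartheta}_\infty\le K$. Both $\lambda_0$ and $F_m$ depend continuously on $\mathcal M$ in total variation, the latter uniformly on bounded sets of parameters.
\end{lemma}

\begin{proof}
Let $\mathcal N=\mathcal M+(K/\varsigma)\sigma$, with Jordan decomposition $\mathcal N_+-\mathcal N_-$. Note that $1+\norm{\mathcal N}\le K/\kappa_n$. Take the measure $\sigma$ with label $f_0(x)$, the measure $\mathcal N_+$ with label $K$, and the measure $\mathcal N_-$ with label $-K$. Multiply their sum by $\kappa_n/K$ and put the remaining probability at $(X,Y)=(0,0)$.

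Since $|K\mp u|\ge K\mp u$ and $\int f_\vartheta\,d\sigma=\varsigma\sum_i\theta_i\norm{w_i}$, we get
\[
\frac K{\kappa_n}F_m(\vartheta)\ge K\norm{\mathcal N}-\mathcal M(f_0)+J(f_\vartheta-f_0)+K\sum_i\bigl(|\theta_i|-\theta_i\norm{w_i}\bigr),
\]
with equality if $\norm{f_\vartheta}_\infty\le K$. The first two terms on the right define $K\lambda_0/\kappa_n$. The last sum is at least $\sum_{\theta_i<0}|\theta_i|\ge\norm{f_\vartheta-f_\vartheta^+}_\infty$, and $J$ is $K$-Lipschitz in the uniform norm. This proves \eqref{eq:realize} and the equality case. Continuity holds because $\mathcal N_\pm$ depend continuously on $\mathcal M$.
\end{proof}

\subsection{Detecting neurons}

Write rows as $w=(w',w_n)\in\R^d\times\R$. For $u\in\R^d$ put $\phi_u(x)=\relu((u,1)^\top x)$. Parametrize the input sphere by
\[
x=\frac{(\omega,-t)}{\sqrt{1+t^2}},\qquad\omega\in S^{d-1},\ t\in\R .
\]
Then $d\sigma$ is a constant multiple of $(1+t^2)^{-(d+1)/2}\,dt\,d\omega$, where $d\omega$ is the uniform probability measure. Fix a smooth radial function $G:\R^d\to[0,1]$ with $G(u)=1$ for $\norm u\le1/2$ and $G(u)=0$ for $\norm u\ge1$.

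\begin{lemma}[Detectors]\label{lem:detect}
For $\norm u\le3$ and $0<h\le1$ there are signed measures $\Lambda_{u,h}=\nu_{u,h}\,\sigma$ with the following properties.
\begin{enumerate}
\item[(a)] $\Lambda_{u,h}(\relu(w^\top\cdot))=|w_n|\,G\bigl((w'/w_n-u)/h\bigr)$, read as zero if $w_n=0$.
\item[(b)] Every nonempty finite set $V$ of such points $u$ has signs $\chi_u=\pm1$ such that, for all continuous $r$,
\[
\Bigl|\sum_{u\in V}\chi_u\Lambda_{u,h}(r)\Bigr|\le Ch^{-2}|V|^{1-b}\norm r_\sigma .
\]
\item[(c)] $\int\nu_{u,h}^2\,d\sigma\le Ch^{-3}$.
\item[(d)] If $d=1$, then $\nu_{u,h}$ is even, is bounded by $Ch^{-2}$, and vanishes outside $\{|t-\omega u|<h\}$. These sets have measure at most $Ch$, and they are disjoint for points $u$ at distance at least $2h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fourier inversion in polar coordinates gives
\[
G(u)=\int g(\omega^\top u)\,d\omega,\qquad g(t)=c_d\int_0^\infty\xi^{d-1}\widehat G(\xi)\cos(\xi t)\,d\xi ,
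\]
where $\widehat G$ is the radial profile of the Fourier transform and is a Schwartz function. Integrating by parts $d+j$ times in the formula for $g^{(j)}$ yields
\begin{equation}\label{eq:decay}
|g^{(j)}(t)|\le C(1+|t|)^{-d-j},\qquad0\le j\le3 .
\end{equation}
Extend $r$ from the sphere by positive homogeneity of degree one, and define
\[
\Lambda_{u,h}(r)=h^{-2}\iint r(\omega,-t)\,g''\Bigl(\frac{t-\omega^\top u}h\Bigr)\,dt\,d\omega .
\]
The density $\nu_{u,h}$ is a constant multiple of $h^{-2}(1+t^2)^{(d+2)/2}g''((t-\omega^\top u)/h)$.

(a) The second distributional derivative of $t\mapsto\relu(\omega^\top w'-tw_n)$ is a mass $|w_n|$ at $\omega^\top w'/w_n$, or zero if $w_n=0$. Integrate by parts twice in $t$, and then integrate over $\omega$. The boundary terms vanish by \eqref{eq:decay}.

(b) Matou\v sek's discrepancy theorem \cite{Mat95} gives signs with $|\sum_{u\in V\cap H}\chi_u|\le C|V|^{1/2-1/(2d)}=C|V|^{1-b}$ for every half-space $H\subset\R^d$. For $d=1$, alternating signs do this. Fix $(\omega,t)$ and let $q(y)=g''((t-y)/h)$. Then
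\[
\sum_{u\in V}\chi_uq(\omega^\top u)=q(-3)\sum_{u\in V}\chi_u+\int_{-3}^3q'(y)\sum_{u\in V:\ \omega^\top u\ge y}\chi_u\;dy .
\]
We have $|q(-3)|+\int_{-3}^3|q'|\le C(1+|t|)^{-d-2}$. For $|t|\le6$ this holds because $g''$ is bounded and $g'''$ is integrable. For $|t|>6$ it follows from \eqref{eq:decay} and $|t-y|/h\ge|t|/2$. Thus $|\sum_u\chi_u\nu_{u,h}|\le Ch^{-2}|V|^{1-b}$ pointwise.

(c) Substitute $t=\omega^\top u+hz$, so that $1+|t|\le4(1+|z|)$. The integral is at most $Ch^{-3}\int(1+|z|)^{d+3}g''(z)^2\,dz$, and the last integral converges by \eqref{eq:decay}.

(d) For $d=1$ we have $g=G$, which is even and supported in $[-1,1]$.
\end{proof}

On a regular grid, errors at different sites can cancel over most of the sphere. The next lemma shows that a random pattern limits such cancellation, simultaneously for all subsets of sites. For $1\le k\le N$ put
\[
H_N(k)=\max\{1,\ k/\log^2(3N/k)\}^b ,
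\]
which is nondecreasing in $k$.

\begin{lemma}[Rigidity of random patterns]\label{lem:rigid}
Let $0<h\le1$. Let $U\subset\R^d$ consist of $N$ points of norm at most $3$, divided into cells of at most six points. Let $Z\subset U$ be a random set that contains each point with probability at least $1/3$, and whose intersections with the cells are independent. With probability at least $0.9$, the following holds for all continuous $r$, all $y>0$ and all integers $1\le k\le N$. If
\begin{equation}\label{eq:pattern}
\#\{u\in U:\Lambda_{u,h}(r)\ge2y\}\ge k
\quad\text{and}\quad
\#\{u\in Z:\Lambda_{u,h}(r)>y\}\le k/72,
\end{equation}
then $\norm r_\sigma\ge c\,y\,h^2H_N(k)$.
\end{lemma}

\begin{proof}
By scaling take $y=1$, and write $\Lambda_u=\Lambda_{u,h}$. Fix $k$ and let $\ell=\log(3N/k)\ge1$. Call an outcome $Z$ \emph{$k$-bad} if some $r$ satisfies \eqref{eq:pattern} and $\norm r_\sigma\le c_0h^2(k/\ell^2)^b$. We claim that for a small $c_0=c_0(n)$ the $k$-bad outcomes have probability less than $\exp(-k/216)$. Suppose not.

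A fixed set $S$ of $k$ points meets at least $k/6$ cells. Hoeffding's inequality, applied to one point of $S$ from each of these cells, gives
\[
\Pr\bigl(|S\cap Z|\le k/36\bigr)\le\exp(-k/108).
\]
Let $I=\lceil\exp(k/216)\rceil\ge2$. Choose successively $k$-bad outcomes $Z_1,\dots,Z_I$, witnesses $r_i$, and $k$-point sets $S_i$ on which $\Lambda_u(r_i)\ge2$, so that $|S_i\cap Z_j|>k/36$ whenever $i<j$. This is possible because the outcomes excluded at any stage have probability at most $(I-1)\exp(-k/108)<\exp(-k/216)$.

Say that $u$ \emph{separates} two functions if $\Lambda_u$ is at least $2$ on one and at most $1$ on the other. By \eqref{eq:pattern}, any two of the $r_i$ are separated by more than $k/72$ points.

A family $\mathcal H\subset\{r_1,\dots,r_I\}$ \emph{shatters} $V\subset U$ if, for every $V'\subset V$, some $r\in\mathcal H$ has $\Lambda_u(r)\ge2$ on $V'$ and $\Lambda_u(r)\le1$ on $V\setminus V'$. Let $\operatorname{sh}\mathcal H$ be the number of shattered sets, including the empty set.

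If $|\mathcal H|\ge2$, form at least $|\mathcal H|/3$ disjoint pairs in $\mathcal H$. Some point $u$ separates at least $|\mathcal H|k/(216N)$ of them. The subfamilies $\mathcal H_1=\{\Lambda_u\ge2\}$ and $\mathcal H_0=\{\Lambda_u\le1\}$ each have at least that many members. Neither shatters a set containing $u$. If both shatter $V$, then $\mathcal H$ shatters both $V$ and $V\cup\{u\}$. Therefore
\[
\operatorname{sh}\mathcal H\ge\operatorname{sh}\mathcal H_0+\operatorname{sh}\mathcal H_1\ge2 .
\]
By induction, $|\mathcal H|\ge(216N/k)^i$ implies $\operatorname{sh}\mathcal H\ge2^i$ for every integer $i\ge0$. For the whole family this gives $\log\operatorname{sh}\mathcal H\ge ck/\ell$.

Let $V$ be a largest shattered set and $D=|V|\ge1$. Then $\operatorname{sh}\mathcal H\le\sum_{i\le D}\binom Ni\le(3N/D)^D$, so $D\log(3N/D)\ge ck/\ell$. If $z=k/D\ge1$, this gives $z\le C\ell(\ell+\log z)\le C\ell^2+C\ell\sqrt z$, and hence $z\le C\ell^2$. In every case $D\ge ck/\ell^2$.

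Take the signs $\chi$ of Lemma~\ref{lem:detect}(b) for $V$. Let $r$ and $r'$ be members of the family that realize $V'=\{\chi=1\}$ and $V'=\{\chi=-1\}$. Then
\[
D\le\sum_{u\in V}\chi_u\Lambda_u(r-r')\le Cc_0D^{1-b}(k/\ell^2)^b\le Cc_0D .
\]
This is false for small $c_0$, which proves the claim.

Choose an absolute constant $k_0$ with $\sum_{k\ge k_0}\exp(-k/216)\le0.1$. With probability at least $0.9$, the outcome is not $k$-bad for any $k\ge k_0$. In addition, Lemma~\ref{lem:detect}(b) for a single point shows that \eqref{eq:pattern} always implies $\norm r_\sigma\ge ch^2$. This covers $k<k_0$ and the first term of the maximum in $H_N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\eta\in(0,1)$ be a small constant, to be fixed in Step 3. Until then the constants $c,C$ do not depend on $\eta$. Put $\varepsilon=1$ if $d\ge2$ and $\varepsilon=\eta$ if $d=1$. Coordinate vectors are denoted $\mathbf e_i$.

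\medskip\noindent\emph{Step 1: the sites.}
Let $Q=[0,1/(2\sqrt d)]^d$ and $M=\lfloor(l/4)^{1/d}\rfloor^d$. For $l\ge4$ we have $cl\le M\le l/4$. Divide $Q$ into $M$ congruent cubes and call their side $12h$, so that $h\asymp M^{-1/d}$. In a cube with center $z$ place the three pairs of sites
\[
z\pm h\mathbf e_1,\qquad z\pm3h\mathbf e_1,\qquad z\pm5h\mathbf e_1 .
\]
Assign the three pairs to sets $U_A,U_B,U_Z$ by a uniformly random bijection. These $6M$ sites form the first family.

Divide $Q+2\mathbf e_1$ into $\lceil m^{1/d}\rceil^d$ congruent cubes and call their side $4h'$, so that $h'\asymp m^{-1/d}$. In $m-2M-1$ of them place the two sites $z\pm h'\mathbf e_1$. Assign one to $U_A'$ and the other to $U_Z'$, uniformly at random. These sites form the second family. All cubes are treated independently.

For a site $u$ let $h_u$ be $h$ or $h'$ according to its family, and write $\Lambda_u=\Lambda_{u,h_u}$. The open balls of radius $h_u$ about the sites are disjoint and lie in their cubes. So $\Lambda_u(\phi_{u'})=\mathbf 1_{u=u'}$ for sites $u,u'$. Define
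\[
\psi=\frac1M\Bigl(\sum_{U_B}\phi_u-\sum_{U_A}\phi_u\Bigr),
\qquad
\mathcal G=48\sum_{U_A}\Lambda_u+49\sum_{U_B}\Lambda_u-97\sum_{U_Z}\Lambda_u-48\Lambda_{0,1}.
\]

The contributions of the cubes to $\psi$ are independent and centered. The pairs in a cube have the same midpoint $z$, so its contribution vanishes unless $|t-\omega^\top z|<5h$. It is always at most $20h/(M\sqrt{1+t^2})$ in absolute value. Hence $\E\int\psi^2d\sigma\le Ch^3/M\le CM^{-2s}$.

Since $48+49-97=0$, the contributions of the cubes to $\mathcal G+48\Lambda_{0,1}$ are also independent and centered. By Lemma~\ref{lem:detect}(c), the expected squared $L^2(\sigma)$ norm of its density is at most $CMh^{-3}\le CM^{2s}$.

By Markov's inequality and a union bound, we can fix an outcome for which
\begin{equation}\label{eq:norms}
\norm\psi_\sigma\le CM^{-s},\qquad\norm{\mathcal G}\le CM^{s},
\end{equation}
and for which the conclusion of Lemma~\ref{lem:rigid} holds for the first family with $Z=U_Z$ and for the second with $Z=U_Z'$.

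The cube $Q$ lies in the region where $G=1$. For a network $f$ with nonnegative coefficients, Lemma~\ref{lem:detect}(a) therefore gives $\sum_{U_A\cup U_B\cup U_Z}\Lambda_u(f)\le\Lambda_{0,1}(f)$. Consequently
\begin{equation}\label{eq:gain}
\mathcal G(f)\le\sum_{U_B}\Lambda_u(f)-145\sum_{U_Z}\Lambda_u(f).
\end{equation}

\medskip\noindent\emph{Step 2: the endpoints and the objective.}
Let $f_R=(\varepsilon/m)\sum_{U_A'}\phi_u$. Halve the number of its neurons repeatedly by Lemma~\ref{lem:compress}, with $X\sim\sigma$, until at most $M$ remain. The errors are dominated by a geometric series. We obtain a nonnegative combination $\tilde f_R$ of at most $M$ of the same atoms, with
\[
\norm{\tilde f_R}_\infty\le C,\qquad\norm{\tilde f_R-f_R}_\sigma\le C\varepsilon M^{-s}.
\]
Let $v=0$ if $d\ge2$ and $v=20h/M$ if $d=1$. Put
\[
f_A=\frac1M\sum_{U_A}\phi_u+f_R+v\relu(-x_1),\qquad
f_B=\frac1M\sum_{U_B}\phi_u+\tilde f_R+v\relu(x_1).
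\]
The first expression has $m$ terms and the second has at most $3M+1\le l$. Normalizing the rows, and setting unused rows to zero, gives $\vartheta^A,\vartheta^B\in\mathcal W_m$. The measure $\mathcal G$ annihilates $f_R$, $\tilde f_R$ and $\relu(\pm x_1)$. Hence
\[
\mathcal G(f_A)=96-96=0,\qquad\mathcal G(f_B)=98-96=2 .
\]

Define the subadditive functional
\[
\mathcal D(r)=\norm r_\sigma-(1-\varepsilon)\int r\sgn(x_1)\,d\sigma,
\qquad\text{so that}\quad\varepsilon\norm r_\sigma\le\mathcal D(r)\le2\norm r_\sigma .
\]
We have $f_B-f_A=(\psi+vx_1)+(\tilde f_R-f_R)$. If $d=1$, the contributions of the cubes to $\psi$ have disjoint supports, so $|\psi(x)|\le v|x_1|$. Then $\psi+vx_1$ is zero or has the sign of $x_1$, and
\[
\mathcal D(\psi+vx_1)=\varepsilon\norm{\psi+vx_1}_\sigma\le C\varepsilon M^{-2}=C\varepsilon M^{-s}.
\]
If $d\ge2$, use \eqref{eq:norms}. In both cases there is $C_1=C_1(n)$ with
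\[
\mathcal D(f_B-f_A)\le\rho:=C_1\varepsilon M^{-s}.
\]

For $\tau\in[0,1]$ let $J_\tau=\mathcal D-\tau\rho\,\mathcal G$. By \eqref{eq:norms}, $\rho\norm{\mathcal G}\le C$. So Lemma~\ref{lem:realize} applies to $J_\tau$ and $f_0=f_A$, with a constant $K=K(n)$ that also bounds $\norm{f_B}_\infty$. Write $F^\tau_m$ and $\lambda^\tau$ for the resulting objective and constant. The equality case of that lemma gives
\begin{equation}\label{eq:values}
F_m^\tau(\vartheta^A)=\lambda^\tau,\qquad F^1_m(\vartheta^B)\le\lambda^1-\kappa_n\rho/K .
\end{equation}

\medskip\noindent\emph{Step 3: a few free neurons cannot profit from the reward.}
Attach to each site the open double cone $\{w:w_n\ne0,\ \norm{w'/w_n-u}<h_u\}$. These cones are disjoint. Call $u\in U_A\cup U_A'$ \emph{vacant} for $\vartheta$ if its cone contains no row of $\vartheta$.

Let $k=\lfloor\eta M\rfloor$. Once $\eta$ is fixed, we choose $l_n\ge4$ so that $k\ge1$. Let $\mathcal O\subset\mathcal W_m$ be the set of parameters with fewer than $k$ vacant sites. It is open in $\mathcal W_m$ and contains $\vartheta^A$. It does not contain $\vartheta^B$, for which all of $U_A$ is vacant. We claim that, for small $\eta$,
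\begin{equation}\label{eq:trap}
\rho\,\mathcal G(r)\le\tfrac12\mathcal D(r)\qquad\text{for }r=f_\vartheta^+-f_A,\quad\vartheta\in\mathcal O .
\end{equation}

Let $\vartheta\in\mathcal O$. We have $\mathcal G(r)=\mathcal G(f^+_\vartheta)$, and $\Lambda_u(r)=\Lambda_u(f^+_\vartheta)\ge0$ for $u\in U_B\cup U_Z$. So \eqref{eq:gain} holds with $r$ in place of $f$. Since $|U_A\cup U_A'|=m-1$, at least $m-k$ rows lie in the cones of $U_A\cup U_A'$. Therefore $\Lambda_u(r)\ne0$ for at most $k$ sites of $U_B$.

Suppose first that $d\ge2$. For $y>0$ let
\[
N_B(y)=\#\{u\in U_B:\Lambda_u(r)\ge2y\}\le k,\qquad N_Z(y)=\#\{u\in U_Z:\Lambda_u(r)>y\},
\]
and let $\mathcal Y=\{y:N_Z(y)<N_B(y)/72\}$. By \eqref{eq:gain},
\[
\mathcal G(r)\le\int_0^\infty(2N_B-145N_Z)\,dy\le2\int_{\mathcal Y}N_B\,dy
=2\sum_{i=1}^k\bigl|\{y\in\mathcal Y:N_B(y)\ge i\}\bigr| .
\]
If $y\in\mathcal Y$ and $N_B(y)\ge i$, then Lemma~\ref{lem:rigid}, applied with the integer $N_B(y)$, gives $y\le Ch^{-2}\norm r_\sigma/H_{6M}(i)$. Comparing the sum with an integral,
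\[
\mathcal G(r)\le Ch^{-2}\norm r_\sigma\sum_{i=1}^k\frac{\log^{2b}(18M/i)}{i^b}
\le Ch^{-2}M^{1-b}\norm r_\sigma\int_0^\eta\frac{\log^{2b}(3/z)}{z^b}\,dz .
\]
Here $h^{-2}M^{1-b}\le CM^s$ and $\mathcal D(r)=\norm r_\sigma$. Since $b<1$, the integral tends to zero with $\eta$. This proves \eqref{eq:trap} for $d\ge2$.

Now let $d=1$. Split $r$ into its even and odd parts $r_e$ and $r_o$. The odd part of a ReLU network is linear, so $\norm{r_o}_\infty\le C\norm{r_o}_\sigma$. Pairing $x$ with $-x$ gives $\norm r_\sigma=\int\max\{|r_e|,|r_o|\}\,d\sigma$ and $\int r\sgn(x_1)\,d\sigma\le\norm{r_o}_\sigma$. Hence
\[
\mathcal D(r)\ge\int(|r_e|-|r_o|)_+\,d\sigma+\eta\norm{r_o}_\sigma .
\]
By \eqref{eq:gain} and Lemma~\ref{lem:detect}(d), there is a set $E$ with $\sigma(E)\le Ckh\le C\eta$ such that
\[
\mathcal G(r)\le Ch^{-2}\int_E|r_e|\,d\sigma
\le Ch^{-2}\Bigl(\int(|r_e|-|r_o|)_+\,d\sigma+\sigma(E)\norm{r_o}_\infty\Bigr)\le CM^2\mathcal D(r).
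\]
Since $\rho=C_1\eta M^{-2}$, this proves \eqref{eq:trap} for small $\eta$. In either case we now fix $\eta=\eta(n)$ and then $l_n$, so that $cl\le k\le l$.

\medskip\noindent\emph{Step 4: vacancies are costly.}
Let $\vartheta\notin\mathcal O$ and $r=f^+_\vartheta-f_A$. One of the two families has at least $\lceil k/2\rceil$ vacant sites. At each of them $\Lambda_u(-r)=\alpha$, where $\alpha=1/M$ in the first family and $\alpha=\varepsilon/m$ in the second. In both cases $\alpha h_u^2\ge cm^{-a}$, and the family has $N\le2m$ sites.

On $U_Z\cup U_Z'$ we have $\Lambda_u(-r)\le0$. Lemma~\ref{lem:rigid}, applied to $-r$ with $y=\alpha/2$, gives $\norm r_\sigma\ge cm^{-a}H_N(\lceil k/2\rceil)$. For $d=1$, summing over the vacant sites and using the disjoint supports in Lemma~\ref{lem:detect}(d) gives the stronger bound $\norm r_\sigma\ge ckm^{-3}$. Thus in every dimension
\begin{equation}\label{eq:vacancy}
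\norm{f^+_\vartheta-f_A}_\sigma\ge c\beta\qquad\text{for }\vartheta\notin\mathcal O .
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
By continuity, \eqref{eq:trap} holds on the closure of $\mathcal O$. There $J_\tau(r)\ge\mathcal D(r)/2\ge\varepsilon\norm r_\sigma/2$ for every $\tau\in[0,1]$. With \eqref{eq:realize} and \eqref{eq:vacancy}, this gives
\begin{equation}\label{eq:wall}
F^\tau_m\ge\lambda^\tau\ \text{ on }\mathcal O,\qquad F^\tau_m\ge\lambda^\tau+c\beta\ \text{ on }\partial\mathcal O,
\end{equation}
where the boundary is relative to $\mathcal W_m$. Every path from $\vartheta^A$ to a point outside $\mathcal O$ meets $\partial\mathcal O$.

For (ii), take $\tau=1$ and $\lambda=\lambda^1$. By \eqref{eq:values}, both $\vartheta^A$ and $\vartheta^B$ lie in $\Omega_m(\lambda)$, and $e(l)\le\lambda-cl^{-s}$. By \eqref{eq:wall}, $\SubBar_m(\lambda)\ge c\beta$.

For (i), let $\mathcal C$ be the closed set of parameters outside $\mathcal O$ with at most $l$ active rows, and put
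\[
\mu(\tau)=\min_{\mathcal C}F_m^\tau-\lambda^\tau .
\]
The zero parameter lies in $\mathcal C$ and has objective at most $K$. The minimum may therefore be taken over the compact part of $\mathcal C$ where $\norm\theta_1\le K/\kappa_n$, and $\mu$ is continuous by Lemma~\ref{lem:realize}. We have $\mu(0)\ge0$ because $J_0\ge0$, and $\mu(1)<0$ by \eqref{eq:values}.

Choose $\tau$ with $\mu(\tau)=0$, and let $\vartheta^*\in\mathcal C$ attain the minimum. Every parameter with at most $l$ active rows lies in $\mathcal O\cup\mathcal C$. So \eqref{eq:wall} shows that $e(l)=\lambda^\tau$ for this problem. Both $\vartheta^A$ and $\vartheta^*$ have this objective value, and every path between them rises by at least $c\beta$. \qed

\medskip
For $l=m$, the points $\vartheta^A$ and $\vartheta^*$ are global minimizers of $F_m$. The set $\mathcal O$ is invariant under permutations of the neurons, so relabeling either endpoint does not remove the barrier.

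\subsection{A single distribution}

At levels bounded away from $e_\infty$, the exponent $a$ cannot be raised even if the constant may depend arbitrarily on the problem.

\begin{proposition}[One problem for infinitely many widths]\label{prop:single}
For every positive sequence $\delta_m\to0$ there are a $4$-bounded problem, widths $m_j\to\infty$ and levels $\lambda_j\to\lambda_0>e_\infty$ such that $\SubBar_{m_j}(\lambda_j)\ge\delta_{m_j}m_j^{-a}$ for all $j\ge1$.
\end{proposition}

\begin{proof}
Fix disjoint cubes $Q_1,Q_2,\dots$ in the unit ball of $\R^d$. Divide $Q_j$ into $N_j$ congruent cubes of side $2h_j$, and let $U_j$ be the set of their centers. Put
\[
f_0=\sum_j\frac{\varepsilon_j}{N_j}\sum_{u\in U_j}\phi_u,\qquad m_j=N_1+\dots+N_j,\qquad\beta_j=\frac{\varepsilon_jh_j^2}{C_*N_j},
\]
where $C_*$ is the constant in Lemma~\ref{lem:detect}(b). Then $\beta_j=c_j\varepsilon_jN_j^{-a}$, with $c_j$ depending only on $Q_j$ and $n$. Start with $\varepsilon_1=1/4$. Given $\varepsilon_j$, take $N_j$ so large that $\kappa_n\beta_j/8\ge\delta_{m_j}m_j^{-a}$ and, if $j>1$, $\beta_j\le\beta_{j-1}/2$. Then set $\varepsilon_{j+1}=\min\{\varepsilon_j/2,\beta_j/8\}$. It follows that $\norm{f_0}_\infty\le1$, and that the terms after the $j$th sum to at most $\beta_j/2$ in the uniform norm.

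Apply Lemma~\ref{lem:realize} with $K=4$ and with $\mathcal M$ a point mass of weight $3$ at $-\mathbf e_n$. Note that $f_0(-\mathbf e_n)=0$. The single neuron $\relu(-x_n)$ has $J\le2-3=-1$, so its objective is below $\lambda_0$, and $e_\infty<\lambda_0$. The first $j$ terms of $f_0$ form a network of width $m_j$, whose objective $\lambda_j$ lies in $[\lambda_0,\lambda_0+\kappa_n\beta_j/8]$.

Follow any path from this network to the single neuron. Stop when some row first leaves the cone $\{w_n>0,\ \norm{w'/w_n-u}<h_i\}$ in which it started, where $u\in U_i$ and $i\le j$. At that parameter $\vartheta$, every row lies in the closure of its own cone. Hence $f_\vartheta^+(-\mathbf e_n)=0$ and $\Lambda_{u,h_i}(f_\vartheta^+)=0$, whereas $\Lambda_{u,h_i}(f_0)=\varepsilon_i/N_i$. By Lemma~\ref{lem:detect}(b),
\[
J(f_\vartheta^+-f_0)=\norm{f_\vartheta^+-f_0}_\sigma\ge\beta_i\ge\beta_j .
\]
Thus $F_{m_j}(\vartheta)\ge\lambda_0+\kappa_n\beta_j/4\ge\lambda_j+\kappa_n\beta_j/8$.
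\end{proof}

\section{Discussion and Limitations}\label{sec:discussion}

For $n\ge3$, Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor of at most $C\log^{2b}(3m/l)$ when both $l$ and $m/l$ are large. We do not know which bound is closer to the truth in that range. The gap does not affect Corollary~\ref{cor:sharp}.

The problems in Theorem~\ref{thm:lower} depend on the width. Proposition~\ref{prop:single} removes this dependence away from the optimum, but its levels converge rather than stay constant. We have not excluded faster decay when both the problem and the exact level are held fixed, or along $\lambda=e(m)$ for a fixed problem.

The lower bounds use the kink of the absolute loss, and Proposition~\ref{prop:variants}(b) shows that uniformly smooth losses have strictly faster rates. Whether those rates are optimal is open. Outside Proposition~\ref{prop:variants}(a), we have not tracked how the constants depend on $n$. None of the results concerns the trajectory of a training algorithm.

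\section{Conclusion}

Freeing $l$ of the $m$ neurons of a shallow ReLU network costs at most a constant times $l^{n/(2n-2)}m^{-(n+1)/(n-1)}$, and this cost bounds the barrier at every level that width $l$ can reach. Randomly placed neurons show that the cost is essentially unavoidable. For convex Lipschitz losses, the worst-case barrier therefore has order $m^{-(n+1)/(n-1)}$ away from the optimum and order $m^{-(n+2)/(2n-2)}$ between global minimizers.

\begin{thebibliography}{99}

\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM} 44 (1997), 615--631.

\bibitem{AGHM} N. Alon, A. Gonen, E. Hazan, S. Moran. Boosting simple learners. arXiv:2001.11704.

\bibitem{Bat} S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596.

\bibitem{BLM} J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. \emph{Acta Math.} 162 (1989), 73--141.

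\bibitem{FB} C. D. Freeman, J. Bruna. Topology and geometry of half-rectified network optimization. ICLR, 2017.

\bibitem{Hua} L. Huang, L. Pang, T. Wang, J. Lin. Local attraction to every effective width in shallow ReLU regression. arXiv:2612.36301.

\bibitem{KMP} S. Kim, A. Mishkin, M. Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. ICLR, 2025.

\bibitem{Kud} R. Kuditipudi, X. Wang, H. Lee, Y. Zhang, Z. Li, W. Hu, S. Arora, R. Ge. Explaining landscape connectivity of low-cost solutions for multilayer nets. NeurIPS, 2019.

\bibitem{Mat92} J. Matou\v sek. Efficient partition trees. \emph{Discrete Comput. Geom.} 8 (1992), 315--334.

\bibitem{Mat95} J. Matou\v sek. Tight upper bounds for the discrepancy of half-spaces. \emph{Discrete Comput. Geom.} 13 (1995), 593--601.

\bibitem{Mat96} J. Matou\v sek. Improved upper bounds for approximation by zonotopes. \emph{Acta Math.} 177 (1996), 55--73.

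\bibitem{MV} S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.} 152 (2003), 37--55.

\bibitem{Ng} Q. Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576.

\bibitem{Ong} G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. ICLR, 2020.

\bibitem{SM} A. Shevchenko, M. Mondelli. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. ICML, 2020.

\bibitem{Sie} J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. \emph{Constr. Approx.} 62 (2025), 441--469.

\bibitem{VBB} L. Venturi, A. S. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{J. Mach. Learn. Res.} 20 (2019).

\bibitem{Zim} J. P. Zimmermann, M. Grillo, A. Balakin, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728.

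\end{thebibliography}

\end{document}
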